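# Multinomial random forests with count features: exact tail thresholds for consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

The data-driven multinomial random forest (DMRF) draws split values from a softmax over the values that a feature takes in a node. Its theory assumes that the features have a density. We ask what happens when a feature is a count, and find a phase transition. Let one of $D$ features take the value $i$ with probability of order $i^{-s}$, and let the node size be $n^{\kappa+o(1)}$. For a class of additive models, the regression DMRF is consistent if $s(1-\kappa)>(D-1)e^{B_1}/2$, where $B_1$ is the feature-selection parameter. Under the reverse inequality it converges to the regression function with the count averaged out. For classification by multinomial splits, the exact threshold is $(D-1)e^{-B_1}/2$, and below it the forest cannot learn a noiseless one-split rule. Over arbitrary joint distributions, the number of finite moments that DMRF needs from its integer features grows linearly in $D$. All results hold for any number of trees.

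## 1. Introduction

Several variants of the random forest [1] add randomness to the splits so that consistency can be proved. The multinomial random forest (MRF) [2] does this with two softmax distributions, one for the feature and one for the split value, with parameters $B_1$ and $B_2$. The DMRF of Chen and Wang [3,4] mixes these draws with greedy splits and uses the same observations for splits and leaf labels.

The consistency theorems for both forests assume a density. Yet tabular data are full of counts, and counts look harmless: a few cuts separate the common values, and the rare values carry little probability. We ask whether they really are harmless.

They are not, because the softmax gives a rare value the same base weight as a common one. A count with exponent $s$ shows about $n^{1/s}$ distinct values. A cut at a uniformly chosen value lowers the logarithm of this number by 1 on average, on the side that holds the common values. A uniform cut of a continuous feature lowers the logarithm of the node size by $1/2$ on average. The tree must work through the rare values before it runs out of observations, and it can lose this race.

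We determine the outcome exactly for a class of classification models (Theorem 3.1) and a class of regression models (Theorem 4.1). We also bound the worst case from both sides (Theorems 3.2 and 4.2). In particular, with its recommended softmax parameters and any node size permitted in [3], DMRF is not universally consistent for classification when $D\ge15$, or for regression when $D\ge4$.

## 2. Related work

Biau, Devroye and Lugosi [5] proved consistency of a forest that cuts at a uniformly random observation, assuming non-atomic marginals. The consistent variants in [2,3,6,7] assume a density. Biau and Devroye [8] assume non-atomic marginals for their median-based trees, and remark that atoms can be handled separately there. For multinomial forests, we show that atoms change the answer.

Known failures of forests have other causes. Greedy splitting can be distracted forever by a specially built distribution [5]. We borrow that idea in Theorem 3.2(b), where we must also defeat the random splits that were introduced to prevent it. Deep forests can fail because their variance does not vanish [9,10], whereas our node sizes grow.

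Closest in outcome is Niu [11], who shows that a covariate can disappear from a causal forest when the number of competing columns grows with $n$, so that the covariate loses access to splits. Here the dimension is fixed, and the lost feature is split an unbounded number of times. Selection bias among features with different numbers of values [12] and the end-cut preference of unweighted variance splitting [13] are also known. To our knowledge, no consistency threshold linking the tail of a discrete feature to the dimension has been given before.

Our proofs use the occupancy count for power laws [14], Lindley's argument for reflected random walks [15], and a change of measure in the spirit of max-information bounds [16]. Lemma 3.1 follows the usual treatment of data-dependent partitions [17].

Section 3 treats classification and Section 4 regression. Section 5 evaluates the thresholds, and Section 6 concludes. The proofs are in the Appendix.

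## 3. Classification DMRF with count features

### 3.1 The algorithm

Let $D_n$ consist of $n$ independent copies of $(X,Y)$, with $X\in\mathbb R^D$ and finitely many labels. Fix $q\in(0,1]$, $p\in[0,1)$ and $B_1,B_2\in[0,\infty)$. Each tree keeps each observation independently with probability $q$. The number of trees may depend on $n$ in any way.

A node is a box $A$ holding $N=N(A)$ of the kept points. If feature $j$ takes the distinct values $v_1<\dots<v_m$ in the node, its *cuts* are $\{x_j\le v_i\}$ for $1\le i<m$, and $i$ is the *rank* of the cut. Features with $m=1$ are ignored at that node. The *score* of a cut is its Gini reduction. For labels in $\{0,1\}$, in terms of the sizes and label means of the two children, this is

$$I=2\,\frac{N_lN_r}{N^2}\,(\bar Y_l-\bar Y_r)^2. \tag{1}$$

To *normalize* a vector is to rescale it affinely so that its minimum is 0 and its maximum is 1. A constant vector becomes 0. A node is split in one of two ways.

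- **Greedy step**, with probability $p$. Draw $\lfloor\sqrt D\rfloor$ features (all of them if fewer remain) and use their best cut.
- **Multinomial step**, with probability $1-p$. Normalize the best scores of the features, and draw a feature with weights $e^{B_1\tilde I}$, where $\tilde I$ is the normalized score. Then normalize the scores of its cuts, and draw a cut with weights $e^{B_2\tilde I}$.

Thus each cut of a feature with $m$ values has probability at least

$$\frac{\delta}{m-1},\qquad \delta=\frac{(1-p)e^{-B_1-B_2}}{D}. \tag{2}$$

A node is a leaf if it has fewer than $k=k_n$ points or has no cut. Leaves and the forest predict by majority vote. Throughout, we assume

$$k_n/\log n\to\infty,\qquad k_n/n\to0,\qquad \log k_n/\log n\to\kappa\in[0,1].$$

The first two conditions are those of [3]. The third always holds along a subsequence.

Two conventions need comment. First, we read the feature values of [2,3] as distinct values. Listing them with repetitions gives a different algorithm, which we do not study. Second, our stopping rule is that of [4]. The pseudo-code in [3] also stops when the drawn cut would create a small child. This prunes our tree, and the inconsistency results below survive any pruning.

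**Definition 3.1:** Let $L_n$ be the error probability of the forest given $D_n$, and let $L^*$ be the Bayes risk. The forest is *weakly consistent* if $EL_n\to L^*$, and *strongly consistent* if $L_n\to L^*$ almost surely.

**Definition 3.2:** A *count feature with exponent $s>1$* is a variable $K\in\{1,2,\dots\}$ whose probabilities $\pi_i=P(K=i)$ satisfy $ci^{-s}\le\pi_i\le Ci^{-s}$ for all $i$.

Here and below, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line.

### 3.2 The path of a test point

To study one tree, we condition on its set of kept indices. Outside an event of exponentially small probability, this set has size $\nu\in[qn/2,n]$. All bounds are uniform in $\nu$.

The Vapnik–Chervonenkis relative deviation inequalities [18, Theorem 5.1] give an event $\mathcal G$, of probability at least $1-n^{-2}$, on which every box $E\subset\mathbb R^{D+1}$ satisfies

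$$|N(E)-\nu P(E)|\le C\big(\sqrt{\nu P(E)\log n}+\log n\big). \tag{3}$$

So $N(A)\sim\nu P(A)$ uniformly whenever either side is much larger than $\log n$. Also, for boxes $E\subset A\times\mathbb R$,

$$\big|N(E)/N(A)-P(E\mid A)\big|\le C\sqrt{\log n/N(A)}. \tag{4}$$

For bounded $Y$, integration gives the same bound for the sample mean and variance of $Y$ in $A$. In the lemmas and proofs, $n$ is large and all statements and expectations are restricted to $\mathcal G$.

A *count design* consists of one or two independent count features with the same law, and an independent block $U$ of continuous features. The block is uniform on a unit cube, or consists of copies of one uniform variable.

Let $U^*$ be an independent copy of $U$. Let $A_0\supset\dots\supset A_\tau$ be the path, from root to leaf, of the point whose counts equal 1 and whose continuous block is $U^*$. The node $A_t$ restricts $U$ to a box $R_t$ and each count feature to $\{1,\dots,u_t\}$, with $u_0=\infty$. Write $E_t$ for expectation given the sample and the first $t$ steps, and put

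$$V_t=\nu P(U\in R_t),\qquad \zeta_t=\log(V_t/V_{t+1}).$$

For each count feature, let $m_t$ be its number of distinct values in $A_t$. Put $\xi_t=\log(m_t/i)$ if step $t$ is multinomial and cuts that feature at rank $i$, and $\xi_t=0$ otherwise.

For $t<\tau$, (3) gives $N(A_t)\asymp V_t\ge k/2$. Given a constant $H\ge1$, it also lets us choose $c_H>0$ such that, with

$$b_t=\big\lfloor(c_HV_t/\log n)^{1/s}\big\rfloor,$$

every value up to $\min(u_t,b_t)$ occurs at least $H\log n$ times in $A_t$. Hence $\min(u_t,b_t)\le m_t\le u_t$. Note that $b_t\to\infty$ uniformly over $t<\tau$.

### 3.3 Consistency thresholds for classification

Call a node *resolved* if it has at least $k\log n$ points and every integer feature is constant on them. Let $\Lambda$ be the fraction of kept points that lie in a resolved node.

**Lemma 3.1:** Suppose that each feature is integer-valued or non-atomic. If $E\Lambda\to1$, the forest is weakly consistent. If $E[\Lambda\mid D_n]\to1$ almost surely, it is strongly consistent. This holds for any scores, and also for regression with bounded $Y$.

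The next lemma decides the race described in the introduction.

**Lemma 3.2:** Consider a count design, and fix $\rho>0$ and $L_0\ge2$. Call a step $t<\tau$ *open* if $u_t\ge L_0$ for each count feature. Assume the following.

(i) At an open step, a greedy cut leaves $u_{t+1}\ge\min(u_t,b_t)$ for each count feature.

(ii) Some steps are declared *exceptional*, using the sample and the path so far. For every $\ell\ge1$, the expected number of exceptional steps with $V_t\le e^\ell k$ is at most $C\ell^{1-c}$.

Call the other open steps *ordinary*. Then the following hold, also along subsequences.

(a) Suppose that $\rho s(1-\kappa)<1$, and that each count feature has $E_t\xi_t\le\rho E_t\zeta_t$ at ordinary steps with $u_t\le b_t$. Then $u_\tau\to\infty$ in probability for each count feature.

(b) Suppose that there is one count feature, that $\rho s(1-\kappa)>1$, and that $E_t\xi_t\ge\rho E_t\zeta_t$ at ordinary steps with $b_t\ge\log^2n$. Then $E\Lambda\to1$.

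To find $\rho$ exactly, we need the law of the rank. Call a feature *$\epsilon$-flat* at a node if its normalized scores differ from some constant by at most $\epsilon$ on average over its cuts. The next lemma shows that irrelevant features are nearly always flat, although the same labels chose all the earlier splits.

**Lemma 3.3:** Let $p=0$, $X=(K,U)$ and $Y\in\{0,1\}$, where $K$ is a count feature and $U$ is uniform on a cube and independent of $(K,Y)$. Fix $\epsilon,c_0>0$. Call a node *rough* if its label mean lies in $[c_0,1-c_0]$ and some continuous feature is not $\epsilon$-flat there. Then the steps at rough nodes satisfy condition (ii) of Lemma 3.2.

These lemmas give the exact threshold when all steps are multinomial. This is essentially the forest called MRF(b) in [3].

**Theorem 3.1:** Let $p=0$, $D\ge2$ and $X=(K,U)$, where $K$ is a count feature with exponent $s$. Let $Y\in\{0,1\}$, and let $U$ be uniform on $[0,1]^{D-1}$ and independent of $(K,Y)$. Suppose that $P(Y=1\mid K=i)$ is not constant in $i$, and that $EY\ne1/2$.

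(a) If $s(1-\kappa)>(D-1)e^{-B_1}/2$, the forest is weakly consistent.

(b) If $s(1-\kappa)<(D-1)e^{-B_1}/2$, then $EL_n\to\min(EY,1-EY)$, the error of the best constant classifier.

For example, let $Y=1\{K=1\}$ with $\pi_1=0.49$. One cut classifies perfectly, and the forest favors $K$ over every other feature. Below the threshold, its error nevertheless tends to $0.49$.

A greedy step would find that cut. The next theorem shows that greedy steps do not remove the problem in general.

**Theorem 3.2:** Let $p\in[0,1)$ and $r>0$. Let $\mathcal P_r$ be the class of distributions in which each feature is either non-atomic, or integer-valued with a finite $r$-th absolute moment. The joint law is otherwise arbitrary.

(a) DMRF is strongly consistent on all of $\mathcal P_r$ if

$$(r+1)(1-\kappa)\ge\frac{3De^{B_1+B_2}}{1-p}. \tag{5}$$

(b) Suppose that $D\ge9$ and

$$(r+1)(1-\kappa)<\frac{(D-2)e^{B_1-B_2}}{2(1+B_2)}. \tag{6}$$

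Then for every $\epsilon>0$, some binary problem in $\mathcal P_r$, depending on the sequence $(k_n)$, has $L^*\le\epsilon$ and $\limsup EL_n\ge1/2-\epsilon$.

## 4. Regression DMRF with count features

### 4.1 The algorithm

The regression DMRF of [3] replaces both majority votes by averages. It scores a cut by the unweighted difference

$$I=\mathrm{MSE}(A)-\mathrm{MSE}(A^l)-\mathrm{MSE}(A^r), \tag{7}$$

where MSE is the sample variance of the labels in a node, with divisor equal to the node size. Consistency now refers to the squared $L^2$ distance from the forest to $E[Y\mid X]$, averaged over the randomness of the trees.

### 4.2 Consistency thresholds for regression

A child with one point has MSE zero. When the noise dominates the signal, (7) therefore favors features that can split off one point, and a count stops being such a feature once its rare values are gone. As a result, the exact threshold holds for every $p$, and its dependence on $B_1$ is reversed.

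**Theorem 4.1:** Let $p\in[0,1)$, $D\ge4$, $X=(K,U)$ and

$$Y=f(K)+g(U)+\varepsilon.$$

Here $K$, $U$ and $\varepsilon$ are independent, $K$ is a count feature with exponent $s$, and $U$ is uniform on $[0,1]^{D-1}$. The noise is bounded and centered, with variance $\sigma^2$. Suppose that $g$ is continuous, that $f$ is non-constant but constant from some value on, and that $\operatorname{osc}f+\operatorname{osc}g<2\sigma$, where $\operatorname{osc}=\sup-\inf$.

(a) If $s(1-\kappa)>(D-1)e^{B_1}/2$, the forest is weakly consistent.

(b) If $s(1-\kappa)<(D-1)e^{B_1}/2$, the forest converges in mean square to $Ef(K)+g(U)$. Its excess risk tends to $\operatorname{Var}f(K)>0$.

**Theorem 4.2:** Under (5), the regression DMRF is strongly consistent for every distribution in $\mathcal P_r$ with bounded $Y$. If $D\ge4$ and $(r+1)(1-\kappa)<(D-1)e^{B_1}/2$, it is not even weakly consistent for all such distributions.

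## 5. Parameter analysis

Table 1 evaluates the formulas at $B_1=B_2=5$, the setting favored in [3]. The corresponding example fails when $s(1-\kappa)$ is below the entry. Since $s>1$, entries below 1 matter only for polynomially growing node sizes.

Table 1. Failure thresholds for $s(1-\kappa)$

| $D$ | Classification, $p=0$ (exact) | Classification, any $p$ (bound (6)) | Regression, any $p$ (exact) |
|---|---|---|---|
| 4 | 0.010 | – | 222.6 |
| 15 | 0.047 | 1.08 | 1038.9 |
| 100 | 0.334 | 8.17 | 7346.5 |
| 1000 | 3.366 | 83.17 | 74132.4 |

Neither exact threshold depends on $q$, on the number of trees, or on $B_2$. The last point is notable, because $B_2$ is meant to steer the tree toward good split values. A bounded preference cannot compete with an unbounded number of poor candidates.

These results are asymptotic, and we report no experiments. For large $s$, the number of distinct values grows very slowly, so the limits may be approached only at enormous sample sizes.

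The proof of Theorem 3.2(a) also gives a remedy. If $\kappa<1$, clipping the integer features at $\pm\lceil\log n\rceil$ makes the moment condition unnecessary. A strictly increasing transformation, such as a logarithm, does not help, because it leaves the trees unchanged.

## 6. Conclusion

1. A count feature can vanish from the limit of a multinomial forest in fixed dimension, under the node-size conditions of the existing theory.
2. In the models of Theorems 3.1 and 4.1, the transition occurs exactly at $s(1-\kappa)=(D-1)e^{-B_1}/2$ and $s(1-\kappa)=(D-1)e^{B_1}/2$, respectively.
3. For fixed $p$ and $B_2$ and large $D$, the number of moments needed in the worst case is of order $De^{B_1}/(1-\kappa)$, for both tasks.

We have not settled the case of equality in the thresholds, the exact worst-case constant, or node sizes $k_n=O(\log n)$.

## Appendix

**Four facts about the path.** Consider a count design. Given the first $t$ steps, $U^*$ has the law of $U$ conditioned on $R_t$.

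(P1) The conditional probability that $\zeta_t>z$ is at most $2e^{-z}$. Given that a multinomial step picks a count feature, the probability that $\xi_t>z$ is at most $\frac{m_t}{m_t-1}e^{B_2-z}$. So both variables have bounded conditional second moments.

(P2) By (4), a continuous cut of rank $i$ divides $R_t$ in proportions $i/N+o(1)$ and $1-i/N+o(1)$. Given this cut, $\zeta_t$ has mean $\phi(i/N)+o(1)$, where

$$\phi(w)=-w\log w-(1-w)\log(1-w),\qquad \int_0^1\phi=\tfrac12.$$

By (2), each step shrinks any given side of $R_t$ to at most $3/4$ of its length with probability at least $c$. Hence the expected number of steps with $\log V_t$ in a given unit interval is bounded. So is the expected number with $\operatorname{diam}R_t$ above a fixed positive constant.

(P3) By (P1) and (P2), for $z\ge1$,

$$P(V_\tau<e^{-z}k)\le E\sum_{t<\tau}2e^{-z}k/V_t\le Ce^{-z}.$$

Thus $N(A_\tau)/\log n\to\infty$ in probability. Also $\tau\to\infty$ in probability, by (P1) and $k/n\to0$. So $\operatorname{diam}R_\tau\to0$ in probability, by (P2).

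(P4) If a multinomial step picks an $\epsilon$-flat feature, the law of the rank is within $C\epsilon$ of uniform in total variation. For a continuous feature, the mean of $\zeta_t$ is then $1/2+O(\epsilon)+o(1)$. For a count feature, Stirling's formula, (P1) and Cauchy–Schwarz show that the mean of $\xi_t$ is $1+O(\sqrt\epsilon)+O(m_t^{-1}\log m_t)$. The implied constants depend only on $B_2$.

**The proof of Lemma 3.1:**

Follow a uniformly chosen sample point down from a maximal resolved node. If there is no non-atomic feature, this node is a leaf and Steps 1 and 2 are trivial. Non-atomic features have no ties almost surely.

*Step 1: the leaf is large.* By (2), each step multiplies the node size by at most $3/4$ with probability at least $c$. So the point visits on average at most $C$ nodes in each size range $[2^lk,2^{l+1}k)$. Put $k'=\sqrt{k\log n}$. From a node of size $N$, the point enters a child smaller than $k'$ with probability at most $2k'/N$. Its leaf is therefore smaller than $k'$ with probability at most $Ck'/k\to0$.

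*Step 2: the leaf lies almost on one side of any fixed cut.* Fix $j$ and $a$, and let $w\le1/2$ be the fraction of a node's points on the minority side of $\{x_j\le a\}$. For an integer feature, $w=0$. Now let feature $j$ be non-atomic.

No split increases the total minority count, so $w$ is a supermartingale along the path. For $1\le y\le Nw$, cutting off the outermost $y$ minority points lowers that count by at least $y$. By (2), each step thus lowers the mean of $w$ by at least $\delta w^2/2$. The expected sum of $w^2$ over all steps is then at most $1/\delta$.

The path ends within $T$ steps with probability at most $2^{T+1}/\log n$. Comparing with the best of the first $T$ steps gives

$$Ew_{\rm leaf}\le(\delta T)^{-1/2}+2^{T+1}/\log n.$$

So $Ew_{\rm leaf}\to0$, uniformly over samples and resolved nodes.

*Step 3: the risk.* Fix $\epsilon>0$. Choose a bounded predictor $g_0$ that depends on finitely many indicators $1\{x_j\le a\}$ and has risk within $\epsilon$ of the optimum. Outside an exponentially small event, its empirical risk is within $\epsilon$ of its risk.

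Call a leaf good if it lies in a resolved node and has at least $k'$ points. In any leaf, $g_0$ is constant on the sample except for a fraction bounded by the sum of the corresponding values of $w$. The leaf label minimizes the empirical loss among constants. By Step 2, the empirical loss of the tree on good leaves is therefore at most that of $g_0$, plus a term whose mean over the splits is $o(1)$.

By (3) and (4), the true and empirical losses on good leaves differ by $o(1)$. So do the true and empirical masses of their union. By Step 1, the excess risk of the tree, averaged over the splits, is at most $2\epsilon+o(1)$ plus $C$ times the mean of $1-\Lambda$.

The excluded events have summable probabilities, so their conditional probabilities given $D_n$ tend to zero almost surely. Finally, the excess risk of the forest is at most a constant times the average excess risk of its trees. For regression this is Jensen's inequality. For classification, the winning class has a share of the votes at least the reciprocal of the number of classes. □

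**The proof of Lemma 3.2:**

(a) Fix $L\ge L_0$. Let $\tau'$ be the first time at which $t=\tau$ or some count feature has $u_t<L$. Fix one count feature and put

$$W(\ell)=\{t<\tau':V_t\le e^\ell k\},\qquad \Xi(\ell)=\max_{t\in W(\ell)}\xi_t+\sum_{t\in W(\ell)}\xi_t1\{u_t\le b_t\}.$$

An empty maximum is 0. For $\ell\ge1$, (P1)–(P3) give

$$E|W(\ell)|\le C\ell,\qquad E\max_{W(\ell)}\xi_t\le C\sqrt\ell,\qquad E\Big(\sum_{W(\ell)}\zeta_t-\ell\Big)_+\le C.$$

The variable $\xi_t1\{u_t\le b_t\}-\rho\zeta_t$ has conditional mean at most 0 at ordinary steps, and at most $C$ at exceptional ones. Its centered sum over $W(\ell)$ is a martingale sum with variance at most $C\ell$. Using (ii), and decreasing $c$ if necessary, we obtain

$$E\big(\Xi(\ell)-\rho\ell\big)_+\le C\ell^{1-c}.$$

Choose $\gamma>1$ such that $\rho'=\gamma^2\rho$ satisfies $\rho's(1-\kappa)<1$. Markov's inequality gives $P(\Xi(\gamma^i)>\rho\gamma^{i+1})\le C\gamma^{-ci}$, which is summable in $i$. Since $\Xi$ is nondecreasing,

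$$\sup_{\ell\ge-1}\big(\Xi(\ell)-\rho'\ell\big)=O_P(1).$$

A cut of rank $i$ has threshold at least $i$. Together with (i), this gives $u_{t+1}\ge\min(u_t,b_t)e^{-\xi_t}$ for $t<\tau'$. Let $t^*$ be the last $t<\tau'$ with $u_t>b_t$, which exists because $u_0=\infty$. Put $\ell=\log(V_{t^*}/k)\in[-1,\log(n/k)]$. Iterating from $t^*$ gives

$$\log u_{\tau'}\ge\log b_{t^*}-\Xi(\ell)\ge\frac1s\log\frac{k}{\log n}+\Big(\frac1s-\rho'\Big)\ell-O_P(1).$$

The main term is affine in $\ell$. At $\ell=-1$, it tends to infinity because $k/\log n\to\infty$. At $\ell=\log(n/k)$, it equals $(1/s-\rho'(1-\kappa)+o(1))\log n$, which also tends to infinity. So $u_{\tau'}\to\infty$ in probability for each count feature, and $\tau'=\tau$ with probability tending to one.

(b) Choose $\beta\in(\kappa,1)$ with $\rho s(1-\beta)>1$, and fix $L\ge L_0$. Now let $\tau'$ be the first time at which $u_t<L$ or $V_t<n^\beta$. Then $\tau'\le\tau$ and $E\tau'\le C\log n$.

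We have $1\le m_{t+1}\le m_te^{-\xi_t}$ and $Em_0\le\sum_i\min(1,n\pi_i)\le Cn^{1/s}$. Hence

$$\sum_{t<\tau'}\xi_t\le\frac{\log n}{s}+O_P(1).$$

The martingale estimate from (a) gives $\sum_{t<\tau'}(\rho\zeta_t-\xi_t)\le o_P(\log n)$. Therefore $\log(\nu/V_{\tau'})\le(1/(\rho s)+o_P(1))\log n$. With probability tending to one, $V_{\tau'}\ge n^\beta$, and so $u_{\tau'}<L$.

Fix a value $i\le L$. Before $\tau'$, greedy steps cannot cut below $i$, and a multinomial step does so with probability at most $Ci/m_t$. The number $m_t\ge L$ never increases, and each step halves it with probability at least $\delta/2$. Summing over its dyadic ranges gives $P(u_{\tau'}<i)\le Ci/L$.

Outside these events, $(i,U^*)$ lies in $A_{\tau'}$, which holds fewer than $L$ count values. Follow this point for a fixed number $T$ of further steps. By the tail bound in (P1) and by (3), its node keeps at least $k\log n$ points with probability tending to one. While two values remain, each step removes at least one with probability at least $\delta$.

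Letting $n$, then $T$, then $L$ tend to infinity, we see that $(i,U^*)$ lies in a resolved node with probability tending to one. Summing over $i$ with weights $\pi_i$, and applying (3) to the maximal resolved nodes, gives $E\Lambda\to1$. □

**The proof of Lemma 3.3:**

*Step 1: a randomly ordered node.* Put $N$ fixed labels, with mean in $[c_0,1-c_0]$, in uniformly random order. Let $S_i$ be their centered partial sums, and let $Z_i=NS_i^2/(i(N-i))$. By (1), the scores are $2Z_i/N$. So the normalized scores are at most $Z_i/\max_jZ_j$.

Hoeffding's inequality for sampling without replacement [19], applied to the shorter side, gives $P(Z_i>z)\le2e^{-z}$. By Jensen's inequality, the average of the $Z_i$ exceeds $z$ with probability at most $Ce^{-z/2}$.

To bound the maximum from below, couple the first $\lfloor N^{1/4}\rfloor$ labels with independent draws. The coupling fails with probability at most $N^{-1/2}$. Put $z=a\log\log N$, and let $i$ be a power of two in $[N^{1/8},N^{1/4}/2]$.

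For small fixed $a>0$, the Berry–Esseen theorem shows that, given the past, $S_{2i}-S_i$ has modulus at least $\sqrt{2iz}$ and a prescribed sign with probability at least $(\log N)^{-1/2}$. Choosing the sign of $S_i$ forces $Z_{2i}\ge z$. There are at least $c\log N$ such $i$, so

$$P(\max_iZ_i<z)\le N^{-1/2}+e^{-c\sqrt{\log N}}.$$

Consequently, for $Q\ge k$, a node with at least $Q$ points and uniformly random orders is rough with probability at most $\theta=(\log Q)^{-c}$.

*Step 2: nodes chosen by the tree.* Fix a rooted subtree of the infinite binary tree with $y$ vertices, and mark $b$ of its terminal vertices. We claim that all marked positions hold rough nodes of size at least $Q$ with probability at most

$$e^{(B_1+B_2)y}\,\theta^b. \tag{8}$$

Perform only the splits at non-terminal vertices of this subtree. For every sample, each split has probability at most $e^{B_1+B_2}$ times its probability when $B_1=B_2=0$. So it suffices to prove the bound $\theta^b$ in that case, where we do not restrict to $\mathcal G$.

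Condition on all counts and labels, on the chosen features and ranks, and on the index sets of the nodes. The orders induced by the continuous features in the unsplit nodes are then independent and uniform. This follows by induction on the splits. The choice of feature and rank uses only conditioned variables. A uniform order restricts to independent uniform orders on two disjoint sets, whether these are chosen independently of it or are its initial and final segments. Step 1 now proves (8).

Put $J=c_1\log(1/\theta)$, with $c_1$ so small that $8e^{B_1+B_2}\theta^{1/(2J)}\le1/2$. There are at most $4^y$ subtrees with $y$ vertices, and at most $2^y$ markings of each. If $b\ge y/J$, then $b\ge1/2+y/(2J)$. Summing (8) shows that the following holds with probability at least $1-\sqrt\theta$:

(∗) Any $b$ disjoint rough nodes of size at least $Q$, together with their ancestors, make up at least $Jb$ nodes.

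*Step 3: the path.* Follow a uniformly chosen sample point. Each step multiplies the node size by at most $3/4$ with probability at least $c$. Put $G=e^{c_2J}$, with $c_2>0$ small. We obtain three estimates:

- The path has $J/2$ or more nodes with size in $[Q,GQ)$ with probability at most $Ce^{-cJ}$.
- The number of its nodes in any dyadic size range above $k$ has bounded second moment.
- Consequently, the number $T$ of nodes of the whole tree with size at least $GQ$ has $ET\le C\nu/(GQ)$.

Consider the maximal rough nodes among those with size in $[Q,2Q)$. Keep those with fewer than $J/2$ ancestors of size below $GQ$, counting the node itself. If $b$ nodes are kept, (∗) gives $Jb\le T+bJ/2$, so $b\le T$. They hold a fraction at most $2QT/\nu$ of the sample.

The path thus meets a rough node with size in $[Q,2Q)$ with probability at most $\sqrt\theta+C/G+Ce^{-cJ}\le C(\log Q)^{-c}$. By Cauchy–Schwarz, the expected number of such nodes on the path obeys the same bound with a smaller $c$.

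By (3), the path of $(1,U^*)$ visits a node $A$ with $N(A)\ge k$ with probability at most $CN(A)/\nu$. So the bound holds for that path as well. Summing over $Q=2^lk$, $0\le l\le C\ell$, gives $C\ell^{1-c}$. □

**The proof of Theorem 3.1:**

Since $P(Y=1\mid K)$ is not constant, some $i_0$ has $E[Y\mid K\le i_0]\ne E[Y\mid K>i_0]$. Take $L_0$ large. At open steps, the cut at $i_0$ has score at least $c$, and the label mean lies in $[c_0,1-c_0]$. Neither $c$ nor $c_0$ depends on $L_0$.

A continuous cut gives two children with the same population mean. By (1) and (4), its score is $O(\log n/N)=o(1)$. Hence the count feature is chosen with probability

$$\alpha+o(1),\qquad \alpha=\frac{e^{B_1}}{e^{B_1}+D-1}.$$

Its cut of rank $i$ has score at most $2N_r/N\le2P(K>i)/\pi_1+o(1)$. For any given $\epsilon$, the count feature is therefore $\epsilon$-flat at all open steps once $L_0$ is large.

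Declare the steps at rough nodes exceptional. Lemma 3.3 gives (ii), and (i) is empty because $p=0$. Take $\epsilon$ small and then $L_0$ large. By (P4), the ratio $E_t\xi_t/E_t\zeta_t$ at ordinary steps is as close as we like to

$$\frac{\alpha}{(1-\alpha)/2}=\frac{2e^{B_1}}{D-1}.$$

Part (a) follows from Lemmas 3.2(b) and 3.1.

In case (b), Lemma 3.2(a) gives $u_\tau\to\infty$. So a test point $(K,U^*)$ lies in $A_\tau$ with probability tending to one. By (P3) and (4), the label means of all the nodes $A_0,\dots,A_\tau$ tend to $EY$, uniformly in probability. The tree, pruned or not, thus predicts the overall majority class with probability tending to one. The forest can disagree only if at least half of its trees do, so Markov's inequality finishes the proof. □

**The proof of Theorem 3.2:**

(a) Consider an integer feature $j$. At most $n^{-r/(r+1)}\sum_{i\le n}|X_{ij}|^r$ of its observations exceed $n^{1/(r+1)}$ in modulus. By the strong law, almost surely it takes at most $Cn^{1/(r+1)}$ values in $D_n$ for all large $n$.

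Follow any kept point. Suppose that the feature has $x$ cuts to the left of this point and $y$ cuts to its right, with $h=x+y$. After a uniform cut, the expected number that remain is

$$\frac1h\Big(2xy+\binom x2+\binom y2\Big)\le\frac{3h}4.$$

No split increases $h$. By (2), each step therefore multiplies its mean by at most $1-\delta/4$.

Condition (5) says that $(r+1)(1-\kappa)\ge3/\delta>4\log2/\delta$. So we can choose $a<1-\kappa$ with $a\delta/(4\log2)>1/(r+1)$. Put $T=\lfloor a\log_2n\rfloor$. The probability that the point reaches depth $T$ with a non-constant integer feature is at most $Cn^{1/(r+1)}(1-\delta/4)^T\to0$.

Nodes of depth at most $T$ and size below $k\log n$ hold a fraction at most $2^{T+1}k\log n/\nu\to0$ of the points. A leaf with at least $k\log n$ points has no cut, so it is resolved. Thus $E[\Lambda\mid D_n]\to1$ almost surely, and Lemma 3.1 applies.

For the clipped features of Section 5, the number of values is $O(\log n)$, so any $a\in(0,1-\kappa)$ works. The proof of Lemma 3.1 is unchanged, because the thresholds of $g_0$ eventually lie inside the clipping range.

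(b) *The distribution.* Fix $\epsilon<1/6$. Choose $s>r+1$ such that (6) holds with $s$ in place of $r+1$. Let $K_1,K_2$ be independent counts with exponent $s$ and $\pi_1=\pi_2=(1-\epsilon)/2$. They have finite $r$-th moments. Let the other $D-2$ features be copies of an independent uniform variable $U$.

Put $\omega_n=(k_n/\log n)^{1/4}\to\infty$. Let $h_l$ equal $+1$ on the left half and $-1$ on the right half of each dyadic interval of length $2^{-l}$. For an infinite set $\mathcal N$ of sample sizes, define

$$g=\sum_{l\ge0}a_lh_l,\qquad a_l=\sum_{n\in\mathcal N}\omega_n\sqrt{\frac{2^l\log n}{n}}\;1\{2^l\le8n/k_n\}.$$

Then $\sum_la_l\le C\sum_{n\in\mathcal N}1/\omega_n$. Take $\mathcal N$ so sparse that this is at most $\epsilon$. Put $\chi(1)=1$, $\chi(2)=-1$ and $\chi(i)=0$ otherwise, and set

$$P(Y=1\mid X)=\tfrac12-2\epsilon+\big(\tfrac12-3\epsilon\big)\chi(K_1)\chi(K_2)+g(U).$$

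This lies in $[0,1]$, and it gives $EY=1/2-2\epsilon$ and $L^*\le7\epsilon$. From now on, $n\in\mathcal N$.

*The scores.* At an open step, $\chi(K_1)$ and $\chi(K_2)$ have conditional mean zero. A cut of either count therefore gives children with equal population means, and it has score $O(\log n/N)$.

The interval $R_t$ has length $\lambda=V_t/\nu$. It contains a dyadic interval of length $2^{-l}\in(\lambda/4,\lambda/2]$. Since $V_t\ge k/2$, we have $2^l\le8n/k$, and hence $a_l\ge c\,\omega_n\sqrt{\log n/N}$.

Let $\Gamma(z)=\operatorname{Cov}(Y,1\{U\le z\}\mid A_t)$. Let $z_0<z_1<z_2$ be the endpoints and midpoint of the dyadic interval. On this interval, $h_l$ is orthogonal to the constants and to every other $h_{l'}$. So

$$2\Gamma(z_1)-\Gamma(z_0)-\Gamma(z_2)=a_l2^{-l}/\lambda\ge a_l/4.$$

At one of these three points, $|\Gamma|\ge a_l/16$. By (4), the sample covariance $\hat\Gamma$ differs from $\Gamma$ by $O(\sqrt{\log n/N})$. By (1), the corresponding cut has score at least $8\hat\Gamma^2\ge c\,\omega_n^2\log n/N$. Every continuous feature thus beats both counts by a factor tending to infinity.

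*The race.* Since $\lfloor\sqrt D\rfloor\ge3$, each greedy step sees a continuous feature and cuts one. This gives (i). A multinomial step chooses a given count, or some continuous feature, with odds tending to $1:(D-2)e^{B_1}$.

In the first case, (P1) bounds the mean of $\xi_t$ by $1+B_2+\log\frac{m_t}{m_t-1}$. In the second case, (P2) bounds the mean of $\zeta_t$ from below by $e^{-B_2}/2-o(1)$. For large $L_0$, we therefore have $E_t\xi_t\le\rho E_t\zeta_t$ at all open steps, for any fixed

$$\rho>\frac{2(1+B_2)e^{B_2-B_1}}{D-2}.$$

By the choice of $s$, Lemma 3.2(a) applies with no exceptional steps. With probability tending to one, the test point lies in $A_\tau$, and every node on the path has population mean at most $1/2-\epsilon$. As in Theorem 3.1(b), the forest, pruned or not, predicts 0 with probability tending to one. Hence $EL_n\to1/2-2\epsilon$ along $\mathcal N$. Replacing $\epsilon$ by $\epsilon/7$ gives the statement. □

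**The proof of Theorem 4.1:**

*Step 1: greedy steps and the choice of feature.* Put $\gamma=\sigma^2-(\operatorname{osc}f+\operatorname{osc}g)^2/4>0$. In every box of positive probability, the variance of $Y$ lies in $[\sigma^2,2\sigma^2-\gamma]$.

Call a cut *thick* if both children have at least $H\log n$ points, and *thin* otherwise. By (4) and (7), we can fix $H$ so large that thick cuts have score at most $-\gamma/2$. After a thin cut, the large child has the parent's MSE up to $o(1)$. So thin cuts have score at most $o(1)$, and a cut that removes one point has score $o(1)$ in modulus. The best score of each continuous feature is therefore $o(1)$.

Since $\lfloor\sqrt D\rfloor\ge2$, every greedy step sees a continuous feature, so it makes a thin cut. By (P2), greedy steps contribute $o(1)$ to $E_t\zeta_t$. Cuts of the count below $\min(u_t,b_t)$ are thick, which proves (i).

At an open multinomial step, the count is chosen with probability

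$$\alpha_t\ge\alpha=\frac1{1+(D-1)e^{B_1}}.$$

If $u_t\le b_t$, all its cuts are thick. Its normalized score is then 0, while the others are $1-o(1)$. So $\alpha_t=\alpha+o(1)$ in that case.

*Step 2: continuous features are flat.* Fix a small $\epsilon>0$. Declare a step exceptional if $g$ oscillates by more than $\epsilon$ on $R_t$. By (P2) and uniform continuity, the expected number of such steps is bounded. This proves (ii).

At other steps, all but $o(N)$ cuts of a continuous feature leave at least $\sqrt{N\log n}$ points on each side. By (4), their scores are $-\operatorname{Var}(Y\mid A_t)+O(\epsilon)+o(1)$. The best score is $o(1)$, so the scores have range at least $\sigma^2/2$. The feature is therefore $O(\epsilon)$-flat.

*Step 3: the count is flat.* By moving a constant into $g$, assume that $f(i)=0$ for $i>i_0$. Put $\psi(i)=\operatorname{Var}(f(K)\mid K\le i)$. For $i\ge i_0$,

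$$\psi(i)=\frac{Ef(K)^2}{P(K\le i)}-\frac{(Ef(K))^2}{P(K\le i)^2}.$$

This is a non-constant polynomial in $1/P(K\le i)$, a quantity that takes infinitely many values. So $\psi(i_1)\ne\psi(\infty)$ for some $i_1\ge i_0$. By (4), a cut at a threshold $v\ge i_0$ has score

$$-\sigma^2-\operatorname{Var}(g(U)\mid R_t)+\psi(u_t)-\psi(v)+O\big(\sqrt{\log n/N_r}\big)+o(1). \tag{9}$$

Consider an open step and the ranks $i\in[\epsilon m_t,(1-\epsilon)m_t]$. If $u_t\le b_t$, then $N_r\ge\epsilon L_0H\log n$. If $u_t>b_t\ge\log^2n$, then $N_r\ge\epsilon m_t\ge\epsilon\log^2n$. In both cases, $v\ge i\ge\epsilon L_0$.

For large $L_0$, all these scores are thus within $\epsilon$ of the sum of the first two terms of (9). The score at $i_1$ differs from that sum by at least $|\psi(\infty)-\psi(i_1)|/2$. So the range of the scores is bounded below independently of small $\epsilon$, and the count is $O(\epsilon)$-flat in both cases.

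*Step 4: the race.* By (P4), at the ordinary steps used in Lemma 3.2, the following hold up to errors that are as small as we like:

$$E_t\xi_t=(1-p)\alpha_t,\qquad E_t\zeta_t=(1-p)(1-\alpha_t)/2.$$

Up to such errors, their ratio is at least $2\alpha/(1-\alpha)=2e^{-B_1}/(D-1)$, with equality when $u_t\le b_t$. Part (a) follows from Lemmas 3.2(b) and 3.1.

In case (b), Lemma 3.2(a) gives $u_\tau\to\infty$, so the test point lies in $A_\tau$ with probability tending to one. By (P3) and (4), the tree predicts

$$E[f(K)\mid K\le u_\tau]+E[g(U)\mid R_\tau]+o_P(1)=Ef(K)+g(U^*)+o_P(1).$$

Boundedness gives convergence in mean square, and Jensen's inequality transfers it to the forest.

After any pruning, $(K,U^*)$ and $(1,U^*)$ still share a leaf with probability tending to one. The forest is then asymptotically a function of $U$ alone, so its excess risk is at least $\operatorname{Var}f(K)-o(1)$. □

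**The proof of Theorem 4.2:**

The proof of Theorem 3.2(a) uses the scores only through (2), so it gives the first statement. For the second, apply Theorem 4.1(b) with an exponent $s$ slightly larger than $r+1$. □
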